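\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Fast Primal-Dual Approach to Discounted and Average-Cost\\ Constrained Markov Decision Processes with Unbounded Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Queueing and inventory problems with budgets are naturally modeled as constrained Markov decision processes (CMDPs). Their costs are unbounded and their horizons are long, whereas the known fast rates for primal-dual policy optimization require bounded costs and deteriorate as the discount factor tends to one. We develop an algorithm that evaluates one policy and makes one update per iteration, and that handles countable state spaces, unbounded costs, and both the discounted and the long-run average criteria. After $T$ iterations on a problem with $K$ constraints, its optimality gap is $O(R/T)$ and its constraint violation is $O(R\log(KT)/T)$, without Slater's condition. If a Lagrange multiplier exists, the $T$ inside the logarithm can be replaced by one plus its norm. Here $R$ is an entropy-weighted first moment of a Lyapunov function under the optimal policy. No supremum over states enters the bounds, and for stable queues they are uniform in the discount factor. The guarantees degrade linearly with evaluation errors. For weakly coupled CMDPs they do not depend on the number of subproblems.
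\end{abstract}

\section{Introduction}

Service and supply systems are often run to keep one cost low while respecting budgets on several others. The constrained Markov decision process (CMDP) is the standard model for such problems \citep{alt}. When the state space is large and the dynamics are available only through simulation, it is attractive to work with the Lagrangian and to alternate between updating the policy and updating the multipliers.

\citet{cdw} show that one step of regularized policy iteration per multiplier update suffices. Their Theorem 1 bounds the optimality gap and the constraint violation after $T$ iterations by $O(\log(T)/\sqrt T)$. Apart from its rate, the theorem has three limitations. First, it assumes that the action-value functions are bounded uniformly over the states. This fails for a queue with linear holding costs, including the scheduling model in that paper. Second, the bound grows like $1/(1-\gamma)$ in the discount factor $\gamma$. Third, it requires Slater's condition and a known bound on the optimal multiplier. The faster methods developed since then still require bounded costs and $\gamma<1$.

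In this paper we address all three limitations and obtain the rate $O(1/T)$, up to a factor $\log T$ in the violation when no multiplier exists. We replace the uniform bound by a Lyapunov function for each cost, and only the \emph{mean} of that function under the optimal policy appears in the result. We need neither geometric drift nor higher moments of this function. A single theorem covers every $\gamma\in(0,1]$, where $\gamma=1$ denotes the long-run average criterion. Each iteration uses the expected costs of the current policy and one Lagrangian action-value function.

Two ideas make this possible. The first concerns the policy update. When the policy changes, the action values at a state change because of what happens at other states, and the optimal policy may never visit those states. We penalize the square of this change. The penalty paid at one state is then recovered at its successors by the Cauchy--Schwarz inequality, with no loss from one step to the next. Only the movement of the multipliers remains. The second idea concerns the multipliers. With unbounded costs, the strength of the regularization at a state must grow with the prices of the resources used from that state onward. We use a multiplier rule whose cumulative gain is proportional to the \emph{largest} price it has ever set, and this gain pays for the added regularization.

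We apply the result to weakly coupled CMDPs, to inventory planning with unlimited backlog, and to queue scheduling with infinite buffers.

\subsection{Literature review}

For bounded costs, \citet{ding20} obtain the rate $O(1/\sqrt T)$ with a single-loop method. The journal version of the work we build on \citep{cdwz} reports $O(1/\sqrt T)$ for both the discounted and the average criteria. The closest fast rate is due to \citet{liu}. For finite discounted models with costs in $[-1,1]$, their nested-loop method has optimality gap $O(K\log|\cA|\log(T)/((1-\gamma)^4T))$ in our normalization. \citet{zhou} and \citet{li} also obtain $O(1/T)$ up to logarithmic factors, using inner loops. In that setting our gap is $O(\log|\cA|/((1-\gamma)T))$. Our main contribution, however, lies outside it. We know of no earlier $O(1/T)$ guarantee for CMDPs with unbounded costs under either criterion.

Some finite models admit geometric rates. The cutting-plane method of \citet{gladin} uses $K/(1-\gamma)$ times a polylogarithmic number of evaluations under an ergodicity assumption, so it is faster than ours at high accuracy when it applies. \citet{ding23} prove a geometric rate with instance-dependent constants, and \citet{lu} give recent guarantees for the last iterate. These results also concern bounded discounted problems. For \emph{unconstrained} problems with unbounded costs, \citet{murthy} choose state-dependent step sizes from a Lyapunov condition, and we adopt this device.

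Several other ingredients have precedents. The policy update is optimistic mirror descent \citep{rs}, which \citet{reload} and \citet{ding23} use for CMDPs. We combine it with the second-order correction of \citet{sl} and the stabilization of \citet{fang}. \citet{luo} use bonuses to control variance terms at states visited by a comparison policy. Regularizers weighted by dual variables appear in \citet{sherman}, and exponential multipliers remove Slater's condition in the online problem of \citet{sinha}. Our multiplier rule is modeled on the running-maximum identity of \citet{ay} and on investment under drawdown constraints \citep{gz}. To our knowledge, the lossless cancellation of the correction along trajectories and the use of a drawdown rule to pay for regularization are new.

\subsection{Organization of the paper and notations}

Section \ref{sec:model} sets up the model. Section \ref{sec:alg} describes the algorithm and Section \ref{sec:conv} states its guarantees. Sections \ref{sec:weak}--\ref{sec:queue} contain the applications, and Section \ref{sec:end} concludes. The theorems are proved in the appendix.

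We write $[x]_k$ for the $k$-th coordinate of a vector and $[x]^+$ for its positive part. Inequalities, maxima and exponentials of vectors are taken coordinatewise. For a measure $p$ and a function $f$ on the actions, $\ip pf=\sum_a p(a)f(a)$. The Kullback--Leibler divergence is denoted by $\KL$, and logarithms are natural.

\section{Constrained Markov Decision Process}\label{sec:model}

The state space $\cS$ and the action space $\cA$ are countable, and the available actions may depend on the state. The transition kernel is $P$ and the initial distribution is $\mu_0$. For an instantaneous cost $c(s,a)$ and a policy $\pi$, let
\[
C(\pi)=(1-\gamma)\,\E^\pi\sum_{t=0}^\infty\gamma^tc(s_t,a_t)\quad(\gamma<1),\qquad
C(\pi)=\lim_{n\to\infty}\frac1n\,\E^\pi\sum_{t=0}^{n-1}c(s_t,a_t)\quad(\gamma=1).
\]
Define $D(\pi)=(D_1(\pi),\dots,D_K(\pi))$ in the same way from auxiliary costs $d_1,\dots,d_K$, where $K\ge1$. The problem is to minimize $C(\pi)$ subject to $D(\pi)\le q$. Set $g_0=c$ and $g_k=d_k-q_k$. For $\lambda\in\R_+^K$, the modified cost and the Lagrangian are
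\[
c^\lambda=g_0+\sum_{k=1}^K[\lambda]_kg_k,\qquad L(\pi,\lambda)=C(\pi)+\lambda^\top(D(\pi)-q).
\]

\subsection{Policies and Cycles}

Let $\Pi_S$ be the set of stationary randomized policies. A \emph{mixing policy} draws one member of $\Pi_S$ at time zero and follows it forever. Its costs are the corresponding averages.

To treat both criteria together, we split trajectories into cycles. Fix a function $\varepsilon(s,a)\ge0$ such that
\[
\tP(s'|s,a):=\gamma P(s'|s,a)-\varepsilon(s,a)\mu_0(s')\ge0,
\]
and write $\tP f(s,a)=\sum_{s'}\tP(s'|s,a)f(s')$. From $(s,a)$, the current cycle continues according to $\tP$, a new cycle starts from $\mu_0$ with probability $\varepsilon(s,a)$, and the process stops with probability $1-\gamma$. Two choices are of particular interest.
\begin{enumerate}
\item[(a)] For any discounted problem we may take $\varepsilon=0$, so that $\tP=\gamma P$.
\item[(b)] If the system starts in a fixed state $s^\circ$, such as the empty state of a queue, we may take $\varepsilon(s,a)=\gamma P(s^\circ|s,a)$. A cycle then ends on return to $s^\circ$, and $\gamma=1$ is allowed.
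\end{enumerate}

\subsection{Lyapunov Functions and Action Values}

Given a constant $G>0$, we call $W_0,\dots,W_K:\cS\to[0,\infty)$ \emph{Lyapunov functions} if they have finite means under $\mu_0$ and
\begin{equation}\label{eq:lyap}
|g_k(s,a)|+G+\tP W_k(s,a)\le W_k(s)\qquad\text{for all } s,a\text{ and }k=0,\dots,K.
\end{equation}
Conditions of this type are classical \citep{hordijk,alt}. Write $W^\lambda=W_0+\sum_{k\ge1}[\lambda]_kW_k$. Iterating \eqref{eq:lyap} shows that the expected sum of $|g_k|+G$ over the remainder of a cycle is at most $W_k(s)$. In particular, cycles have finite expected length and cost.

For $\pi\in\Pi_S$, let $\nu^\pi(s,a)$ be the expected number of visits to $(s,a)$ in one cycle, divided by the expected cycle length. Cycles are independent and identically distributed. Wald's identity for $\gamma<1$, and the renewal reward theorem for $\gamma=1$, show that $\nu^\pi$ is the usual occupation measure and that
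\begin{equation}\label{eq:occ}
C(\pi)=\E_{\nu^\pi}[g_0],\qquad D_k(\pi)-q_k=\E_{\nu^\pi}[g_k].
\end{equation}

Let $Q^{\pi,\lambda}(s,a)$ be the expected sum of $c^\lambda-L(\pi,\lambda)$ from $(s,a)$ to the end of the cycle, and let $V^{\pi,\lambda}(s)=\ip{\pi(\cdot|s)}{Q^{\pi,\lambda}(s,\cdot)}$. By \eqref{eq:occ}, the sum over a complete cycle has mean zero. Hence for $\gamma<1$,
\[
Q^{\pi,\lambda}(s,a)=\E^\pi\Big[\sum_{t=0}^\infty\gamma^tc^\lambda(s_t,a_t)\,\Big|\,s_0=s,\ a_0=a\Big]-\frac{L(\pi,\lambda)}{1-\gamma}.
\]
This is the ordinary action-value function, centered by a constant. For $\gamma=1$ it is the relative action-value function, normalized so that $V^{\pi,\lambda}$ has mean zero under $\mu_0$.

\section{The Primal-Dual Algorithm}\label{sec:alg}

Iteration $m\ge0$ begins with a policy $\pi_m$. We first update the cumulative constraint excess and its running maximum, starting from $S_{-1}=M_{-1}=0\in\R^K$:
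\[
S_m=S_{m-1}+D(\pi_m)-q,\qquad M_m=\max\{M_{m-1},S_m\}.
\]
For a step size $\eta>0$ and $m\ge-1$, define
\begin{equation}\label{eq:dual}
\lambda_m=K^{-1}\exp\{\eta(2S_m-M_m)\},\qquad \rho_m=K^{-1}\exp\{\eta M_m\},\qquad N_m=1+\|\rho_m\|_1.
\end{equation}
Thus $\rho_m$ records the largest value that each multiplier has taken. Below its record, the logarithm of a multiplier responds twice as fast as it does when setting a new record.

The records determine the state-dependent regularization weight
\[
w_m(s)=250\,W^{\rho_{m-1}}(s),
\]
which is positive and nondecreasing in $m$. Let $Q_m=Q^{\pi_m,\lambda_m}$ and $L_m=L(\pi_m,\lambda_m)$, with $Q_{-1}=Q_0$ and $L_{-1}=L_0$. Define
\[
z_m(s,a)=\frac{Q_m(s,a)-Q_{m-1}(s,a)}{w_m(s)},\qquad \kappa_m=\frac{L_m-L_{m-1}}{125\,GN_{m-1}}.
\]
The policy is updated separately at each state:
\begin{align}
p_m(a|s)&\propto\pi_m(a|s)\exp\Big\{-\frac{Q_m(s,a)}{w_m(s)}-(1+\kappa_m)z_m(s,a)-z_m(s,a)^2\Big\},\label{eq:soft}\\
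\pi_{m+1}(\cdot|s)&=\frac{w_m(s)}{w_{m+1}(s)}\,p_m(\cdot|s)+\Big(1-\frac{w_m(s)}{w_{m+1}(s)}\Big)\pi_0(\cdot|s).\label{eq:mix}
\end{align}
The first term in \eqref{eq:soft} is regularized policy iteration. The second extrapolates the action values, and the third penalizes their change. The small scalar $\kappa_m$ compensates for the change in the centering constant. Step \eqref{eq:mix} has an effect only when some multiplier sets a record.

\begin{algorithm}[ht]
\caption{Primal-Dual Algorithm for Unbounded Costs}\label{alg}
\begin{algorithmic}
\STATE Input: initial policy $\pi_0$, constant $G$, Lyapunov functions $W_0,\dots,W_K$, step size $\eta$.
\FOR{$m=0,\dots,T-1$}
\STATE Evaluate $C(\pi_m)$ and $D(\pi_m)$, and compute $\lambda_m$ and $\rho_m$ by \eqref{eq:dual}.
\STATE Evaluate $Q^{\pi_m,\lambda_m}$, and compute $\pi_{m+1}$ by \eqref{eq:soft} and \eqref{eq:mix}.
\ENDFOR
\STATE Output: the mixing policy $\bar\pi_T$ that is uniform over $\pi_0,\dots,\pi_{T-1}$.
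\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}

We compare $\bar\pi_T$ with a feasible policy $\pi^*\in\Pi_S$. The case of interest is an optimal $\pi^*$, but the proof does not use optimality. We make two assumptions.

\begin{assumption}[Lyapunov Condition]\label{a1}
There are a constant $G>0$ and Lyapunov functions satisfying \eqref{eq:lyap}. Moreover, $|C(\pi)|\le G$ and $\|D(\pi)-q\|_\infty\le G$ for every $\pi\in\Pi_S$.
\end{assumption}

\begin{assumption}[Finite First Moment]\label{a2}
The policy $\pi^*\in\Pi_S$ satisfies $D(\pi^*)\le q$, and there is a finite $R$ such that
\[
\E_{s\sim\nu^{\pi^*}}\Big[W_k(s)\Big(1+\KL\big(\pi^*(\cdot|s)\,\|\,\pi_0(\cdot|s)\big)\Big)\Big]\le R,\qquad k=0,\dots,K.
\]
\end{assumption}

The constant $G$ bounds only expected costs from the initial distribution. If $\cA$ is finite and $\pi_0$ is uniform, the divergence in Assumption \ref{a2} is at most $\log|\cA|$. The expectation is taken for each $k$ separately. Using one common weight $\max_kW_k$ instead could make it about $K$ times larger.

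\begin{theorem}[Convergence with Unbounded Costs]\label{thm1}
Let $\gamma\in(0,1]$, suppose that Assumptions \ref{a1} and \ref{a2} hold, and set $\eta=1/(1000R)$. Then for every $T\ge1$,
\[
C(\bar\pi_T)-C(\pi^*)\le\frac{1000R}{T},\qquad
\big\|[D(\bar\pi_T)-q]^+\big\|_\infty\le\frac{1000R\log(6KT)}{T}.
\]
Suppose also that some $\lambda^*\in\R^K_+$ satisfies $L(\pi,\lambda^*)\ge C(\pi^*)$ for all $\pi\in\Pi_S$. Then
\[
\big\|[D(\bar\pi_T)-q]^+\big\|_\infty\le\frac{2000R\log\big(6K(1+\|\lambda^*\|_1)\big)}{T},
\]
and $C(\bar\pi_T)-C(\pi^*)\ge-\|\lambda^*\|_1\,\|[D(\bar\pi_T)-q]^+\|_\infty$.
\end{theorem}

The extra hypothesis says that $(\pi^*,\lambda^*)$ is a saddle point, which is what Slater's condition ordinarily supplies. The algorithm uses neither $\lambda^*$ nor $T$. We have not optimized the numerical constants.

Theorem \ref{thm1} covers the setting of \citet{cdw}. Their Assumption 3 bounds the action values for all multipliers in a nonnegative ball. By the Bellman equation, this forces $|g_k|\le B$ for some constant $B$. We may then take
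\[
G=B,\qquad W_k=\frac{2B}{1-\gamma},\qquad R=\frac{2B(1+\Phi)}{1-\gamma},
\]
where $\Phi=\E_{\nu^{\pi^*}}[\KL(\pi^*\|\pi_0)]$ is the divergence that appears in their bound.

Our assumptions hold much more widely. Let $\gamma<1$, let $\cA$ be finite, and let $\pi_0$ be uniform. Let $b_t$ be the supremum of $\E^\pi|g_k(s_t,a_t)|$ over $k$ and over all policies, including history-dependent ones. Then both assumptions hold for any feasible $\pi^*\in\Pi_S$ as soon as
\[
\sum_{t\ge0}(t+1)\gamma^tb_t<\infty.
\]
To see this, take $G>(1-\gamma)\sum_t\gamma^tb_t$, discard the unreachable states, and let $W_k(s)$ be the supremum over policies of the expected discounted sum of $|g_k|+G$ from $s$. This function satisfies \eqref{eq:lyap} with $\tP=\gamma P$, and $\gamma^n\E^{\pi^*}[W_k(s_n)]\le\sum_{t\ge n}\gamma^t(b_t+G)$. Summing over $n$ gives a finite $R$.

In practice, the evaluations come from simulation or function approximation. The next theorem only requires the action values to be accurate on average over the states visited by $\pi^*$.

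\begin{theorem}[Convergence with Inexact Evaluation]\label{thm2}
Suppose that Assumptions \ref{a1} and \ref{a2} hold, and fix $T\ge1$ and $\delta\ge0$. Run Algorithm \ref{alg} with estimates $\hat C_m,\hat D_m,\hat Q_m$, clipped so that $|\hat C_m|\le G$, $\|\hat D_m-q\|_\infty\le G$ and $|\hat Q_m|\le W^{\lambda_m}$. Suppose that for all $m<T$,
\begin{gather*}
|\hat C_m-C(\pi_m)|\le\delta G,\qquad \|\hat D_m-D(\pi_m)\|_\infty\le\delta G,\\
\E_{s\sim\nu^{\pi^*}}\Big[\sup_a\big|\hat Q_m(s,a)-Q^{\pi_m,\lambda_m}(s,a)\big|\Big]\le\delta R(1+\|\lambda_m\|_1).
\end{gather*}
Then Theorem \ref{thm1} holds for this $T$, with $R$ replaced by $R(1+\delta T)$ in the step size and in the bounds.
\end{theorem}

\section{Weakly Coupled CMDP}\label{sec:weak}

Consider $I$ independent subproblems with kernels $P^i$, initial distributions $\mu_0^i$ and a common discount factor $\gamma<1$. Each has at most $A$ actions. The costs are additive, so after splitting $q$ among the subproblems we can write $g_k=\sum_ig^i_k(s^i,a^i)$. As in \citet{cdw}, we optimize over decomposable policies $(\pi^1,\dots,\pi^I)$. Let $G$ bound $|C|$ and $\|D-q\|_\infty$ over these policies.

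On the product space, the divergence in Assumption \ref{a2} can be as large as $I\log A$. We therefore work on the disjoint union of the state spaces. Give it the initial distribution $I^{-1}\sum_i\mu_0^i$, and use the costs $Ig_k^i$ on component $i$. Its stationary policies are exactly the tuples $(\pi^1,\dots,\pi^I)$, with occupation measure $I^{-1}\sum_i\nu^{\pi^i}$. Thus $C$ and $D-q$ are unchanged. Multiplying the costs by $I$ inflates their supremum, but Theorem \ref{thm1} depends only on means.

\begin{corollary}\label{cor}
Suppose that $W^i_k\ge0$ satisfy $|g_k^i|+\gamma P^iW_k^i\le W_k^i$. Let $\pi^*$ be a feasible decomposable stationary policy with $\sum_i\E_{\nu^{\pi^{*i}}}[W_k^i]\le\overline W$ for all $k$. Then Theorem \ref{thm1} holds for Algorithm \ref{alg} on the disjoint union, with uniform $\pi_0$ and
\[
R=(1+\log A)\Big(\overline W+\frac G{1-\gamma}\Big).
\]
\end{corollary}

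\begin{proof}
On component $i$, set $W_k=IW^i_k+G/(1-\gamma)$. This function satisfies \eqref{eq:lyap} with $\tP=\gamma P$. Its mean under $\nu^{\pi^*}$ is at most $\overline W+G/(1-\gamma)$. Its mean under $\mu_0$ is finite because the state marginal of $\nu^{\pi^*}$ dominates $(1-\gamma)\mu_0$.
\end{proof}

For example, if $|g_k^i|\le B_k^i$ and $\sum_iB^i_k\le G$ for every $k$, we may take $R=2G(1+\log A)/(1-\gamma)$. For a given $G$ this does not depend on $I$, even if each resource is shared by only a few subproblems. The action values can still be evaluated one subproblem at a time.

\section{Application to Inventory Planning}\label{sec:inv}

Consider a multi-product system with unlimited backlog, finitely many order sizes, and linear holding, backlog and storage costs. Let $Z(s)$ be the sum of the absolute inventory levels, and suppose that the demands and $Z(s_0)$ have finite means. Then there are constants $b,\theta>0$ such that
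\begin{equation}\label{eq:linear}
|g_k(s,a)|\le b(1+Z(s)),\qquad PZ(s,a)\le Z(s)+\theta.
\end{equation}
For $\gamma<1$, set
\[
G=b\Big(1+\E_{\mu_0}[Z]+\frac\theta{1-\gamma}\Big),\qquad
W_k=\frac1{1-\gamma}\Big(G+b(1+Z)+\frac{b\theta}{1-\gamma}\Big).
\]
Substitution verifies \eqref{eq:lyap} with $\tP=\gamma P$. Every policy satisfies $\E^\pi[Z(s_t)]\le\E_{\mu_0}[Z]+\theta t$, and hence $b\,\E_{\nu^\pi}[1+Z]\le G$. Theorem \ref{thm1} therefore applies with uniform $\pi_0$ and $R=3G(1+\log|\cA|)/(1-\gamma)$. The state space need not be truncated, and the demands may have infinite variance.

\section{Application to Queue Scheduling}\label{sec:queue}

The CMDP relaxation of the parallel-server model in \citet{cdw} also satisfies \eqref{eq:linear}, where $Z$ is the total queue length and $\theta$ is the total arrival rate. The preceding bound applies to it unchanged.

Stable systems admit a bound that is uniform in $\gamma$. Consider one server in discrete time, starting from the empty state $s^\circ$. Class $i$ has Poisson arrivals with rate $\theta_i$ and geometric service times with parameter $\mu_i$. In each period the server chooses a nonempty class if there is one. Assume that $\zeta:=1-\sum_i\theta_i/\mu_i>0$. Let $X_i$ be the number of class $i$ customers and let $Z=\sum_iX_i/\mu_i$. Suppose that $|g_k|\le b(1+Z)$, as holds for linear holding costs and limits on mean queue lengths.

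In a nonempty state, the increment of $Z$ has mean $-\zeta$ and second moment at most a constant $\sigma^2$, whatever the action. Therefore
\[
F=\zeta^{-1}\big(Z^2+(1+\sigma^2/\zeta)Z\big)
\]
satisfies $1+Z+PF\le F$ away from $s^\circ$. Redefine $F(s^\circ)$ as $1+PF(s^\circ)$. With choice (b) of Section \ref{sec:model}, we then have $1+Z+\tP F\le F$ at all states and for all $\gamma\le1$. Cycles have length at least one, so Assumption \ref{a1} holds with $G=bF(s^\circ)$ and $W_k=(b+G)F$.

The increments also have bounded third moments, so $PZ^3\le Z^3-3\zeta Z^2+O(1+Z)$. Adding a multiple of $F$ to $Z^3$ bounds the expected sum of $1+Z^2$ over a cycle, uniformly over the policies and $\gamma$. Hence one finite $R$ serves for all $\gamma\in(0,1]$. The same step size and the same guarantees apply to every discount factor and to the long-run average cost.

\section{Conclusion and Future Directions}\label{sec:end}

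One policy evaluation per iteration is enough to solve a CMDP at rate $O(1/T)$ with unbounded costs, under either criterion. The price of unboundedness is a first moment, and the number of constraints and the size of the multiplier enter the violation only through a logarithm.

Three questions remain. The algorithm takes the Lyapunov functions, $G$ and $R$ as inputs, and it would be useful to learn them. Condition \eqref{eq:lyap} is imposed on every action, which for $\gamma=1$ excludes systems that some policy can destabilize. Finally, our guarantees concern a mixing policy, and we do not establish convergence of the last iterate.

\appendix
\section*{Appendix: Proof of Main Results}

Throughout, Assumptions \ref{a1} and \ref{a2} hold and $\eta\le1/(1000R)$. We write $\E_*$ for expectation over $(s,a)\sim\nu^{\pi^*}$. Define
\[
V_m=V^{\pi_m,\lambda_m},\qquad r_m=L(\pi_m,\lambda_m)-L(\pi^*,\lambda_m),\qquad
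\Gamma_m=\sum_{k=1}^K\frac{[\lambda_m-\lambda_{m-1}]_k^2}{[\rho_{m-1}]_k}.
\]
Theorem \ref{thm1} follows from two bounds, one for the policies and one for the multipliers.

\begin{lemma}\label{lem:main}
For every $T\ge1$, the iterates of Algorithm \ref{alg} satisfy
\begin{align}
\sum_{m=0}^{T-1}r_m&\le250RN_{T-1}+\frac R{250}\sum_{m=1}^{T-1}\Gamma_m,\label{eq:upper}\\
\sum_{m=0}^{T-1}\lambda_m^\top(D(\pi_m)-q)&\ge\frac{N_{T-1}-3}{2\eta}+\frac1{5\eta}\sum_{m=1}^{T-1}\Gamma_m.\label{eq:lower}
\end{align}
\end{lemma}

We need two auxiliary lemmas. The first collects standard identities. Its last part is the performance difference formula of \citet{kl}, written for cycles.

\begin{lemma}\label{lem:id}
Let $\pi\in\Pi_S$ and $\lambda\in\R_+^K$, and write $Q=Q^{\pi,\lambda}$ and $V=V^{\pi,\lambda}$.
\begin{enumerate}
\item[(i)] $|Q|\le W^\lambda$ and $Q=c^\lambda-L(\pi,\lambda)+\tP V$.
\item[(ii)] If $\E_*|f(s)|<\infty$, then $\E_*[f-\tP f]=\E_{\mu_0}[f]/\ell$, where $\ell$ is the expected cycle length under $\pi^*$.
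\item[(iii)] $\E_*[V(s)-Q(s,a)]=L(\pi,\lambda)-L(\pi^*,\lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:id}]
We have $|c^\lambda-L(\pi,\lambda)|\le|g_0|+G+\sum_{k\ge1}[\lambda]_k(|g_k|+G)$. Iterating \eqref{eq:lyap} gives the bound in (i), and conditioning on the first transition gives the equation.

A visit to $s'$ either starts a cycle or follows a transition of $\tP$. The state marginal of $\nu^{\pi^*}$ at $s'$ therefore equals $\mu_0(s')/\ell+\E_*[\tP(s'|s,a)]$, which gives (ii).

Finally, $\E_*|V|\le\E_*[W^\lambda]<\infty$, and $\E_{\mu_0}[V]=0$ by \eqref{eq:occ}. Parts (i) and (ii) give $\E_*[V-Q]=L(\pi,\lambda)-\E_*[c^\lambda]$, which is (iii).
\end{proof}

The second lemma concerns a single state, which we omit from the notation. It is essential that the two squares in its statement carry the same coefficient.

\begin{lemma}\label{lem:local}
Let $0<w_0\le w_1\le\cdots$, let $Q_m$ be any functions on the actions with $|Q_m|\le w_m/200$, and let $|\kappa_m|\le1/50$. Generate $\pi_m$ by \eqref{eq:soft} and \eqref{eq:mix}. For a distribution $u$ with $\KL(u\|\pi_0)<\infty$, put $V_m=\ip{\pi_m}{Q_m}$ and $A_m=V_m-\ip u{Q_m}$. Let $Q_{-1},V_{-1},A_{-1}$ equal $Q_0,V_0,A_0$, and define
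\[
H_m=A_m+\kappa_m(A_m-A_{m-1})+\frac{(V_m-V_{m-1})^2-\ip u{(Q_m-Q_{m-1})^2}}{w_m}.
\]
Then $\sum_{m=0}^{T-1}H_m\le w_T\big(1+\KL(u\|\pi_0)\big)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Let $Y_m=(1+\kappa_m)z_m+z_m^2$ and $X_m=Q_m/w_m+Y_m$, so that $p_m\propto\pi_me^{-X_m}$. Let $\sigma_m$ and $\tau_m$ be the standard deviations of $X_m$ and $z_m$ under $\pi_m$.

\emph{Step 1: the exponential update.} We have $|z_m|\le0.01$, and $t\mapsto(1+\kappa_m)t+t^2$ is $1.04$-Lipschitz on $[-0.01,0.01]$. Hence $\Var_{\pi_m}(Y_m)\le1.04^2\tau_m^2$ and $|X_m|\le0.0154$.

For $t\in[0,1]$, let $p^t\propto\pi_me^{-tX_m}$. Its density with respect to $\pi_m$ lies in $[1/1.04,1.04]$. Since $\Var(f)=\min_b\E(f-b)^2$, variances under $p^t$ and $\pi_m$ differ by a factor of at most $1.04$. The second derivative of $\log\ip{\pi_m}{e^{-tX_m}}$ is $\Var_{p^t}(X_m)$. For bounded $f$, the derivative of $\ip{p^t}f$ is $-\mathrm{Cov}_{p^t}(f,X_m)$. Integrating over $t$ gives
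\begin{gather}
\log\ip{\pi_m}{e^{-X_m}}\le-\ip{\pi_m}{X_m}+0.52\,\sigma_m^2,\label{eq:mgf}\\
\ip{\pi_m-p_m}{X_m}\ge\sigma_m^2/1.04,\qquad|\ip{\pi_m-p_m}{Y_m}|\le1.04^2\sigma_m\tau_m.\label{eq:cov}
\end{gather}

\emph{Step 2: the improvement in one iteration.} Put $h_m=\ip{\pi_m-\pi_{m+1}}{Q_m}$ and $h_{-1}=0$. By \eqref{eq:mix},
\[
\pi_m-\pi_{m+1}=\pi_m-p_m+(1-w_m/w_{m+1})(p_m-\pi_0).
\]
Using $Q_m=w_m(X_m-Y_m)$, the bounds \eqref{eq:cov} and $|Q_m|\le w_m/200$, we obtain
\[
h_m\ge w_m\sigma_m^2/1.04-1.04^2w_m\sigma_m\tau_m-(w_{m+1}-w_m)/100.
\]
Let $\chi(h)=\min\{0.96h,1.04h\}$. If $h\ge x-y$ with $x,y\ge0$, then $\chi(h)\ge0.96x-1.04y$. Since $0.96/1.04-0.52\ge0.36$ and $1.04^3\le1.2$, it follows that
\begin{equation}\label{eq:square}
\chi(h_m)+w_m(\tau_m^2-0.52\,\sigma_m^2)\ge w_m(0.6\,\sigma_m-\tau_m)^2-\frac{w_{m+1}-w_m}{50}\ge-\frac{w_{m+1}-w_m}{50}.
\end{equation}

\emph{Step 3: the decrease in divergence.} Write $v=V_m-V_{m-1}$. Then $w_m\ip{\pi_m}{z_m}=v+h_{m-1}$, and so
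\begin{align*}
w_m\ip{\pi_m}{X_m}&=V_m+(1+\kappa_m)(v+h_{m-1})+(v+h_{m-1})^2/w_m+w_m\tau_m^2\\
&\ge V_m+(1+\kappa_m)v+v^2/w_m+\chi(h_{m-1})+w_m\tau_m^2.
\end{align*}
In the second line we dropped $h_{m-1}^2/w_m$ and used $|\kappa_m+2v/w_m|\le0.04$. Subtracting $w_m\ip u{X_m}$ gives
\[
w_m\ip{\pi_m-u}{X_m}\ge H_m+A_m-A_{m-1}+\chi(h_{m-1})+w_m\tau_m^2.
\]
Each $\log(\pi_m/\pi_0)$ is bounded on the support of $\pi_0$, so all divergences below are finite. We have
\[
\KL(u\|\pi_m)-\KL(u\|p_m)=-\ip u{X_m}-\log\ip{\pi_m}{e^{-X_m}}.
\]
Combining the last two displays with \eqref{eq:mgf} and \eqref{eq:square} yields
\begin{equation}\label{eq:step}
w_m\big(\KL(u\|\pi_m)-\KL(u\|p_m)\big)\ge H_m+A_m-A_{m-1}+\chi(h_{m-1})-\chi(h_m)-\frac{w_{m+1}-w_m}{50}.
\end{equation}

\emph{Step 4: summation.} Convexity of $\KL(u\|\cdot)$ and \eqref{eq:mix} give
\[
w_{m+1}\KL(u\|\pi_{m+1})\le w_m\KL(u\|p_m)+(w_{m+1}-w_m)\KL(u\|\pi_0).
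\]
The left-hand sides of \eqref{eq:step} therefore sum to at most $w_T\KL(u\|\pi_0)$. Each of $|A_{-1}|$, $|A_{T-1}|$ and $\chi(h_{T-1})$ is at most $w_T/100$. Hence the right-hand sides sum to at least $\sum_mH_m-w_T/20$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:main}]
By \eqref{eq:lyap} and Assumption \ref{a2}, we have $\E_*|g_k|+G\le R$. In particular $\eta G\le1/1000$. Each coordinate of $M_m$ grows by at most $G$ per iteration, so
\begin{equation}\label{eq:slow}
\lambda_m\le\rho_m\le1.25\,\rho_{m-1}.
\end{equation}

\textbf{We prove \eqref{eq:upper} first.} By \eqref{eq:slow} and Lemma \ref{lem:id}(i), we have $|Q_m|\le w_m/200$. Both $|L_m|$ and $|L_{m-1}|$ are at most $1.25\,GN_{m-1}$, so $|\kappa_m|\le1/50$. Apply Lemma \ref{lem:local} with $u=\pi^*(\cdot|s)$ at each state visited by $\pi^*$. Every term of $H_m$ is bounded by a multiple of $w_m$ and is thus integrable. Assumption \ref{a2} gives
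\begin{equation}\label{eq:sumH}
\sum_{m=0}^{T-1}\E_*[H_m]\le250RN_{T-1}.
\end{equation}
By Lemma \ref{lem:id}(iii), $\E_*[A_m]=r_m$, and in particular $\E_*[H_0]=r_0$. It remains to show that
\begin{equation}\label{eq:H}
\E_*[H_m]\ge r_m-R\,\Gamma_m/250\qquad(m\ge1).
\end{equation}

Fix $m\ge1$, and let $\Delta$ denote the difference between iterations $m$ and $m-1$. Lemma \ref{lem:id}(i) and \eqref{eq:lyap} give
\begin{align*}
\Delta Q&=\sum_{k=1}^K[\Delta\lambda]_kg_k-\Delta L+\tP\Delta V,\\
w_m&\ge250\sum_{k=1}^K[\rho_{m-1}]_k|g_k|+250\,GN_{m-1}+\tP w_m.
\end{align*}
Match the terms of these two sums, with one term for each successor state, and omit pairs that are both zero. The Cauchy--Schwarz inequality $(\sum_jx_j)^2/\sum_jy_j\le\sum_jx_j^2/y_j$ gives
\[
\frac{(\Delta Q)^2}{w_m}\le\sum_{k=1}^K\frac{[\Delta\lambda]_k^2\,|g_k|}{250[\rho_{m-1}]_k}+\frac{(\Delta L)^2}{250\,GN_{m-1}}+\tP\Big(\frac{(\Delta V)^2}{w_m}\Big).
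\]
Apply Lemma \ref{lem:id}(ii) to the nonnegative function $(\Delta V)^2/w_m$. Since $\E_*|g_k|\le R-G$, we obtain
\begin{equation}\label{eq:cancel}
\E_*\Big[\frac{(\Delta V)^2-(\Delta Q)^2}{w_m}\Big]\ge-\frac{(R-G)\Gamma_m}{250}-\frac{(\Delta L)^2}{250\,GN_{m-1}}.
\end{equation}
Next, $r_m-r_{m-1}=\Delta L-\xi$, where $\xi=(\Delta\lambda)^\top(D(\pi^*)-q)$. This satisfies $\xi^2\le G^2\|\Delta\lambda\|_1^2\le G^2N_{m-1}\Gamma_m$. Using $2\xi\Delta L\le\xi^2+(\Delta L)^2$, we find
\[
\kappa_m(r_m-r_{m-1})=\frac{2(\Delta L)^2-2\xi\Delta L}{250\,GN_{m-1}}\ge\frac{(\Delta L)^2}{250\,GN_{m-1}}-\frac{G\,\Gamma_m}{250}.
\]
Adding this to \eqref{eq:cancel} proves \eqref{eq:H}, and hence \eqref{eq:upper}.

\textbf{We turn to \eqref{eq:lower}.} Fix one coordinate and omit its index. For $m\ge0$, define
\[
\phi(t)=K^{-1}e^{\eta(2t-\max\{M_{m-1},t\})},\qquad\Psi(t)=\phi(t)+K^{-1}e^{\eta\max\{M_{m-1},t\}}.
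\]
Both functions are continuous. On each side of $M_{m-1}$ we have $\Psi'=2\eta\phi$ and $0<\phi'\le2\eta\phi$. For $j\in\{m-1,m\}$ we also have $\phi(S_j)=\lambda_j$ and $\Psi(S_j)=\lambda_j+\rho_j$. Let $J$ be the interval between $S_{m-1}$ and $S_m$. On $J$ we have $\phi\le\rho_m$, and therefore
\begin{align*}
\lambda_m(S_m-S_{m-1})-\frac{(\lambda_m+\rho_m)-(\lambda_{m-1}+\rho_{m-1})}{2\eta}
&=\int_J|\lambda_m-\phi(t)|\,dt\\
&\ge\int_J|\lambda_m-\phi(t)|\frac{\phi'(t)}{2\eta\rho_m}\,dt=\frac{(\lambda_m-\lambda_{m-1})^2}{4\eta\rho_m}.
\end{align*}
By \eqref{eq:slow}, $4\rho_m\le5\rho_{m-1}$. Sum over $m$ and over the $K$ coordinates. Each coordinate has $\lambda_{-1}+\rho_{-1}=2/K$ and $\lambda_{T-1}\ge0$, which gives \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Write $N=N_{T-1}$. Since $\pi^*$ is feasible,
\[
\sum_{m=0}^{T-1}r_m\ge T\big(C(\bar\pi_T)-C(\pi^*)\big)+\sum_{m=0}^{T-1}\lambda_m^\top(D(\pi_m)-q).
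\]
Apply Lemma \ref{lem:main}. We have $1/(2\eta)=500R$ and $1/(5\eta)\ge R/250$, so the terms in $\Gamma_m$ can be dropped. This leaves
\begin{equation}\label{eq:key}
T\big(C(\bar\pi_T)-C(\pi^*)\big)+250RN\le1500R.
\end{equation}
Since $N\ge2$, the bound on the optimality gap follows.

Let $v=\|[D(\bar\pi_T)-q]^+\|_\infty$ and $y=\eta Tv$. Because $T(D(\bar\pi_T)-q)=S_{T-1}\le M_{T-1}$ and $M_{T-1}\ge0$, we have $e^y\le K\|\rho_{T-1}\|_\infty\le K(N-1)$. Together with \eqref{eq:key}, this gives
\begin{equation}\label{eq:viol}
e^y\le K\Big(5+4\eta T\big(C(\pi^*)-C(\bar\pi_T)\big)\Big).
\end{equation}
Since $C(\pi^*)-C(\bar\pi_T)\le2G\le2R$, we obtain $e^y\le K(5+T/125)\le6KT$. This is the first bound on the violation.

Now suppose that $\lambda^*$ exists. Averaging $L(\pi_m,\lambda^*)\ge C(\pi^*)$ over $m$ gives $C(\pi^*)-C(\bar\pi_T)\le\|\lambda^*\|_1v$, which is the last assertion of the theorem. Substitute it into \eqref{eq:viol} and use $\max\{1,y\}\le e^{y/2}$:
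\[
e^y\le K(5+4\|\lambda^*\|_1y)\le5K(1+\|\lambda^*\|_1)e^{y/2}.
\]
Hence $y\le2\log(6K(1+\|\lambda^*\|_1))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $R'=R(1+\delta T)$, $\eta=1/(1000R')$ and $N=N_{T-1}$. Now $\pi_m,\lambda_m,\rho_m,w_m$ are the sequences generated from the estimates. Hats mark quantities computed from the estimates, with $\hat L_m=\hat C_m+\lambda_m^\top(\hat D_m-q)$. The quantities $Q_m,V_m,A_m,\kappa_m,H_m$ are computed exactly along the same sequences.

By the clipping, \eqref{eq:slow} holds and the estimates satisfy the hypotheses of Lemma \ref{lem:local}. So \eqref{eq:sumH} holds for $\hat H_m$. Inequality \eqref{eq:H} and the identity $\E_*[H_0]=r_0$ hold for $H_m$, since their proofs did not use the policy update.

Put $e_m(s)=\sup_a|\hat Q_m(s,a)-Q_m(s,a)|$ and $e_{-1}=e_0$. Then $|\hat V_m-V_m|\le e_m$ and $|\hat A_m-A_m|\le2e_m$. We also have $|\hat\kappa_m-\kappa_m|\le\delta/50$ and $|A_m-A_{m-1}|\le w_m/50$. Each quantity that is squared in $H_m$ or $\hat H_m$ has absolute value at most $w_m/100$. Therefore
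\[
|\hat H_m-H_m|\le2e_m+0.08(e_m+e_{m-1})+\delta w_m/2500.
\]
Since $\E_*[e_m]\le\delta RN$ and $\E_*[w_m]\le250RN$, the expectation of the right-hand side is at most $3\delta RN$.

Inequality \eqref{eq:lower} holds with $\hat D_m$ in place of $D(\pi_m)$. Returning to $D(\pi_m)$ costs at most $\delta RN$ per iteration. The total additional error is thus at most $4\delta TRN$, and $250RN+4\delta TRN\le250R'N$. Hence \eqref{eq:key} holds with $R'$.

Finally, $Tv\le\|M_{T-1}\|_\infty+\delta GT$ and $\eta\delta GT\le1/1000$. So \eqref{eq:viol} holds with an extra factor $e^{1/1000}$, which the constant $6$ absorbs in both bounds on the violation.
\end{proof}

\end{document}
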